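# THE ROUND COMPLEXITY OF CONSTRAINT-AWARE ADAPTIVE PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-aware Adaptive Penalty (CAP) handles constraints in LLM-guided evolutionary search by choosing the shortest penalty vector that keeps archived infeasible candidates from outscoring the best feasible one. Its existing analysis assumes a direction-coverage property of the iterates and gives no rate. We drop that assumption and bound the number of rounds from both sides, still assuming an exact inner oracle and the existence of an exact penalty. Let $K\ge2$ be the number of constraints, and suppose a condition number $\kappa$ is bounded. With one output per round, the worst-case number of rounds before CAP succeeds or its normalized penalty exceeds $(2K)^{2^D}$ is $\binom{K-1+D}{D}$, up to a factor polynomial in $K$. For each $K$, a single convex instance, which CAP never solves, attains this count for all $D$. Consequently, on linear programs of encoding length $n$ with bounded $\kappa$ and a vertex oracle, CAP takes $n^{\Theta(\log n)}$ rounds in the worst case. Batches can be much slower. For fixed $K$ and bounded conditioning, the worst-case number of unsuccessful rounds with normalized penalty at most $M$ is $\Theta((\log\log M)^{K-1})$ with single outputs and $\Theta((\log M/\log\log M)^{K-1})$ with batches.

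## 1 INTRODUCTION

LLM-guided evolutionary search improves programs through repeated proposal and evaluation (Novikov et al., 2025; Cemri et al., 2026). Rounds are expensive, so a constraint-handling rule should find suitable penalties in few of them. CAP (Anonymous, 2026) recomputes its penalties after each round with a minimum-norm quadratic program (QP) over the archive.

Two guarantees are known for CAP with an exact inner oracle. With single outputs, it finds a constrained optimum in finite time. With batches, its best feasible value converges to the optimum. Both results assume *asymptotic direction coverage*: if the penalty vectors are unbounded, then so are their smallest entries. This is a condition on the run, and neither result bounds the number of rounds.

The difficulty is that individual penalties can decrease. A large increase in one entry may satisfy an old archive inequality and let another entry collapse, so that CAP has to raise it again. We show that erasing a large entry $s$ requires an increase of roughly $s^2$ elsewhere. There are only about $\log\log M$ such scales below $M$. CAP can run a counter across these scales, and it can do essentially nothing worse.

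Our contributions, all in the exact-oracle model with an exact penalty, are as follows:

1. We bound the rounds of single-output CAP without direction coverage or convexity. The bound depends on the penalty size, or on the range of nonzero violations, only through a double logarithm (Theorem 1).
2. For each $K\ge2$, we construct a convex instance with $\kappa=1$ that matches this bound at every scale, up to a factor $O(K^6)$. It shows that direction coverage cannot simply be deleted from either known guarantee. Its truncations are linear programs on which CAP takes quasi-polynomially many rounds (Theorem 2 and Corollary 1).
3. For fixed $K\ge2$ and bounded conditioning, we determine the worst case for batch CAP. One additional, adversarially chosen infeasible candidate per round attains it (Theorem 3).

## 2 Related Work

The closest work is Anonymous (2026), whose algorithm and oracle models we use unchanged. Exact penalties are classical (Zangwill, 1967). Dolgopolik (2021) studies vector penalty parameters and the convergence of other adaptive updates. Alessandroni et al. (2026) determine penalty weights for approximate solvers.

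CAP is a cutting-plane method in penalty space (Kelley, 1960). The standard analysis of related projection and minimum-norm schemes shows that each cut increases a quadratic potential (Lemaréchal et al., 1995; Li & Long, 2002; Tsochantaridis et al., 2005). Applied to single-output CAP, it gives $O(\kappa^2M^2)$ rounds with normalized penalty at most $M$. We know of no better published bound for CAP. Our proof starts from the same inequality and combines it with an almost matching upper bound on the potential, which uses the nonnegativity of violations. Nonnegative cuts also appear in online covering and its extension to nested convex body chasing (Buchbinder & Naor, 2009; Bansal et al., 2017), where the objective is cost or movement rather than the number of rounds.

Forcing an algorithm to repeat earlier work is a familiar source of lower bounds, notably for the simplex method (Klee & Minty, 1972) and Wolfe's minimum-norm-point method (De Loera et al., 2017). Our instance follows that strategy, although its counter has quasi-polynomial length when the input has polynomial size. Our batch upper bound trades slope against step length, in the spirit of Radzik's (1992) analysis of Newton's method for fractional optimization.

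## 3 CAP: Formulation and Round Complexity

### 3.1 Problem Formulation

The task is to maximize $f(x)$ over $x\in\mathcal X$ subject to $\mathbf v(x)\le0$, where $\mathbf v(x)\in\mathbb R^K$. Let $f^*$ be the optimal value, and write

$$\mathbf u(x)=[\mathbf v(x)]_+,\qquad F_{\boldsymbol\lambda}(x)=f(x)-\boldsymbol\lambda^\top\mathbf u(x).$$

Unmarked norms are Euclidean.

**Assumption 1.** *The set $\mathcal X$ is a compact subset of a Euclidean space, and $f,\mathbf v$ are continuous. The finite initial archive $X_0$ has a feasible point but no constrained optimum. For some $L>0$,*

$$f(x)-f^*\le L\|\mathbf u(x)\|_1\qquad\text{for all }x\in\mathcal X.\tag{1}$$

Condition (1) holds for some $L$ exactly when a global exact penalty exists. This is therefore the standing assumption of Anonymous (2026), with already solved instances excluded.

### 3.2 CAP Update

**Definition 1 (CAP; Anonymous, 2026).** In round $t=0,1,\dots$, let $c_t$ be the best feasible value in the archive $X_t$. The penalty $\boldsymbol\lambda_t$ is the minimum-norm point of

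$$P_t=\{\boldsymbol\lambda\ge0:\ \boldsymbol\lambda^\top\mathbf u(x)\ge f(x)-c_t\ \text{ for all }x\in X_t\}.\tag{2}$$

The oracle returns a finite batch $B_t\subset\mathcal X$ containing a global maximizer $y_t$ of $F_{\boldsymbol\lambda_t}$, and $X_{t+1}=X_t\cup B_t$. The run is *single-output* if $B_t=\{y_t\}$ for all $t$.

We call the inequality contributed by $x$ its *row*. In a single-output run, let $T\le\infty$ be the first index at which $y_T$ is feasible. That output is optimal, and the rounds $t<T$ are called *unsuccessful*. Define

$$g=f^*-c_0,\qquad U=\max_{x\in\mathcal X}\|\mathbf u(x)\|,\qquad \kappa=\max\{1,LU/g\}.$$

The *normalized penalty* is $\|\boldsymbol\lambda_t\|/L$. For integers $D\ge0$, put

$$R_D=(2K)^{2^D},\qquad \Gamma(K,D)=\binom{K-1+D}{D}.$$

### 3.3 Theory Overview

The first two results concern single outputs.

**Theorem 1 (Upper bound).** *Under Assumption 1, every single-output run satisfies the following for every $D\ge0$.*

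*(a) At most $74K^3\kappa^2\,\Gamma(K,D)$ unsuccessful rounds have $\|\boldsymbol\lambda_t\|\le LR_D$.*

*(b) If $\|\mathbf u(y_t)\|\ge U/R_D$ for all $t<T$, then $T\le74K^3\kappa^2\,\Gamma(K,D)$.*

**Theorem 2 (Lower bound).** *Let $K\ge2$. There are instances satisfying Assumption 1, with $\kappa=1$ and linear $f,\mathbf v$, as follows.*

*(a) In one instance, $\mathcal X\subset\mathbb R^{K+1}$ is convex, the single-output run is unique, and $T=\infty$. For every $D\ge0$, its first $\Gamma(K,D)$ rounds have $\|\boldsymbol\lambda_t\|\le LR_{D+3}$.*

*(b) For each $D\ge1$, there is a linear program with $O(K^2D^2)$ variables and inequalities, and coefficients of $O(2^D\log K)$ bits, on which every single-output run has $T=\Gamma(K,D)-1$. For $t<T$, its outputs satisfy $\|\mathbf u(y_t)\|\ge U/R_{D+3}$.*

Since $\Gamma(K,D+1)\le K\,\Gamma(K,D)$, both parts of Theorem 1 are tight up to a factor $O(K^6\kappa^2)$, uniformly in $D\ge4$.

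In a *linear program*, $\mathcal X$ is a rational polytope given by inequalities, and $f,\mathbf v$ are rational affine maps. A *vertex oracle* returns the $x$-part of an optimal vertex of

$$\max\{f(x)-\boldsymbol\lambda^\top\mathbf s:\ x\in\mathcal X,\ \mathbf s\ge\mathbf v(x),\ \mathbf s\ge0\}.\tag{3}$$

**Corollary 1 (Two regimes).** *Consider single-output CAP under Assumption 1.*

*(a) For fixed $K\ge2$ and a fixed bound on $\kappa$, the worst-case number of unsuccessful rounds with $\|\boldsymbol\lambda_t\|\le LM$ is $\Theta((\log\log M)^{K-1})$ as $M\to\infty$.*

*(b) On linear programs of encoding length $n$ with a vertex oracle, $T\le\kappa^2n^{O(\log n)}$. An infinite family with $\kappa=1$ requires $n^{\Omega(\log n)}$ rounds.*

For batch runs, call round $t$ *$\varepsilon$-unsuccessful* if $c_{t+1}\le f^*-\varepsilon$.

**Theorem 3 (Batch oracles).** *Fix $K\ge2$ and $\bar\kappa\ge2$. Over all runs satisfying Assumption 1 and all $\varepsilon>0$ with $LU/\varepsilon\le\bar\kappa$, the worst-case number of $\varepsilon$-unsuccessful rounds with $\|\boldsymbol\lambda_t\|\le LM$ is*

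$$\Theta\big((\log M/\log\log M)^{K-1}\big)\qquad\text{as }M\to\infty.$$

*The lower bound holds with batches of at most two points.*

Appendix A contains the proofs.

## 4 THE COUNTER INSTANCE

This section defines the instance of Theorem 2(a). Fix $K\ge2$.

**Counter.** A state is a vector $\ell\in\mathbb Z_{\ge0}^K$ with at least one zero. Its *pivot* $j$ is the first index with $\ell_j=0$, and its *level* is $d=1+\min_{k\ne j}\ell_k$. A move sets $\ell_j$ to $d$ and resets every other entry below $d$ to zero. The new state again has a zero. Starting from $\ell(0)=0$, we obtain states $\ell(t)$, pivots $j_t$, and levels $d_t$. For $K=3$, the states begin

$$000,\ 100,\ 110,\ 002,\ 102,\ 022,\ 300,\ 310,\ 302,\ 330,\ \dots$$

**Scales.** A positive counter entry $d$ will correspond to a penalty close to $S_d$, where

$$Q=16K,\qquad S_0=Q,\qquad S_{d+1}=Q^{d+1}S_d^2.$$

Thus $S_d=Q^{3\cdot2^d-d-2}$, and $S_d\ge Q^{d+2}$ for $d\ge1$. Also set

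$$\sigma_d=1-Q^{-d},\qquad \gamma_d=\frac{S_d}{S_{d+1}}=\frac{Q^{-d-1}}{S_d},\qquad r_{j,d}=K-1-\Big(\frac12+\frac jQ\Big)Q^{1-d}.$$

**Candidates.** For $d\ge1$, let $W_d$ consist of the following pairs $(b,w)$, each an objective bonus and a violation:

- the *low option* $(15\gamma_d,\ \sigma_d/S_d^2)$;
- *option $e$*, namely $(12\gamma_e,\ 4/S_{e+1})$, for each integer $e\ge d$;
- the *null option* $(0,0)$.

Let $Y_{j,d}$ contain all points $(x_0,\dots,x_K)$ obtained by choosing $(b_k,w_k)\in W_d$ for each $k\in\{1,\dots,K\}\setminus\{j\}$ and setting

$$x_j=\frac1{S_d},\qquad x_k=w_k,\qquad x_0=\frac{r_{j,d}}{S_d}+\sum_{k\ne j}b_k.$$

**Overall instance.** With $\bar x=(-1,0,\dots,0)$, define

$$Y=\{0,\bar x\}\cup\bigcup_{j,d}Y_{j,d},\qquad \mathcal X=\operatorname{conv}Y,\qquad X_0=\{\bar x\},$$

and take $f(x)=x_0$ and $\mathbf v(x)=(x_1,\dots,x_K)$.

**Resulting run.** Let $z_t\in Y_{j_t,d_t}$ use, on each $k\ne j_t$, the low option if $\ell_k(t)<d_t$ and option $\ell_k(t)$ otherwise. We prove that the oracle returns $z_t$ in round $t$. The low options leave a penalty close to $\sum_k\sigma_{\ell_k(t)}$ on every zero entry of the counter. Comparing this value with the thresholds $r_{j,d}$ tells the oracle which level comes next.

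## 5 Discussion and Conclusion

We determined the worst-case round count of single-output oracle CAP up to a factor polynomial in $K$ and $\kappa$. A lower bound on nonzero violations replaces direction coverage as a sufficient condition for termination, and it enters only through a double logarithm. Even for linear programs with $\kappa=1$, no polynomial guarantee is possible. The single-output rate also fails for batches.

These lower bounds concern the minimum-norm update rather than the underlying problems. Any penalty with all entries above $L$ yields an optimum in one oracle call, so doubling a uniform penalty solves our instances quickly. We have not optimized the factor $K^3\kappa^2$. We also make no claim about alpha relaxation or the empirical behavior of an LLM inner search.

## A Complete Proofs

### A.1 Setup and Common Properties

Write $\mathbf u_t=\mathbf u(y_t)$.

**Lemma A.1.** *If $y_t$ is feasible, it is optimal. Otherwise,*

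$$\boldsymbol\lambda_t^\top\mathbf u_t\le f(y_t)-f^*\le L\|\mathbf u_t\|_1.\tag{A.1}$$

*In that case $\min_j\lambda_{t,j}\le L$, and $\lambda_{t,j}\le KL$ whenever $u_{t,j}$ is a largest entry of $\mathbf u_t$.*

*Proof.* A constrained optimum has penalized value $f^*$, so $F_{\boldsymbol\lambda_t}(y_t)\ge f^*$. This proves the first claim and, with (1), gives (A.1). The last two claims follow from $\mathbf u_t\ne0$ and $\|\mathbf u_t\|_1\le K\|\mathbf u_t\|_\infty$. □

Dividing $f$ by $L$ divides every penalty and objective gap by $L$ and preserves the outputs. We therefore take $L=1$ in the upper-bound proofs.

### A.2 Single-Output Upper Bound

For finite $t\le T$, we have $c_t=c_0$, so the sets $P_t$ are nested. Each is closed under increasing coordinates. Since $\boldsymbol\lambda_t$ is the projection of the origin onto $P_t$,

$$\|\mathbf z-\boldsymbol\lambda_t\|^2\le\|\mathbf z\|^2-\|\boldsymbol\lambda_t\|^2\qquad(\mathbf z\in P_t).\tag{A.2}$$

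For $i<T$, define

$$\mathbf q_i=g\,\mathbf u_i/\|\mathbf u_i\|^2,\qquad\text{so that}\qquad\|\mathbf q_i\|=g/\|\mathbf u_i\|\ge1/\kappa.$$

The row of $y_i$ and the left inequality of (A.1) give $(\boldsymbol\lambda_{i+1}-\boldsymbol\lambda_i)^\top\mathbf u_i\ge g$. By (A.2) and Cauchy–Schwarz,

$$\|\boldsymbol\lambda_{i+1}\|^2-\|\boldsymbol\lambda_i\|^2\ge\|\mathbf q_i\|^2.\tag{A.3}$$

The right inequality of (A.1) shows that $\mathbf 1+\mathbf q_i$ satisfies that same row:

$$(\mathbf 1+\mathbf q_i)^\top\mathbf u_i=\|\mathbf u_i\|_1+g\ge f(y_i)-c_0.\tag{A.4}$$

In the next lemma, the quadratic terms arising from these two facts cancel.

**Lemma A.2 (Square-root loss).** *Let $s<t\le T$ be finite, and suppose $\|\mathbf q_i\|_\infty\le H$ for $s\le i<t$, where $H\ge1$. Then*

$$t-s\le K+3KH\kappa^2,\qquad\text{and}\qquad\lambda_{t,j}\ge q_{s,j}-\sqrt{3KH}\quad\text{for all }j.$$

*Proof.* Let $\mathbf m$ be the coordinatewise maximum of $\mathbf q_s,\dots,\mathbf q_{t-1}$. Let $\mathbf z$ be the coordinatewise maximum of $\boldsymbol\lambda_s$ and $\mathbf 1+\mathbf m$. By (A.4), $\mathbf z\in P_t$. Also $\|\mathbf z\|^2\le\|\boldsymbol\lambda_s\|^2+\|\mathbf 1+\mathbf m\|^2$. Hence (A.2) and (A.3) give

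$$\|\mathbf z-\boldsymbol\lambda_t\|^2+\sum_{i=s}^{t-1}\|\mathbf q_i\|^2\le\|\mathbf 1+\mathbf m\|^2\le\|\mathbf m\|^2+3KH.$$

For each coordinate $j$, choose a round attaining $m_j$, and let $J$ be the set of chosen rounds. Then $|J|\le K$ and $\|\mathbf m\|^2\le\sum_{i\in J}\|\mathbf q_i\|^2$. Therefore

$$\|\mathbf z-\boldsymbol\lambda_t\|^2+\sum_{s\le i<t,\ i\notin J}\|\mathbf q_i\|^2\le3KH.$$

Each term of the sum is at least $\kappa^{-2}$, which gives the first claim. The second follows from $z_j\ge q_{s,j}$. □

Put $H_d=12KR_d$. Then $H_0=24K^2$, and $\sqrt{3KH_d}=H_{d-1}/2$ for $d\ge1$. The *level* of a round $i<T$ is the least $d\ge0$ with $\|\mathbf q_i\|_\infty\le H_d$. Its *pivot* $j(i)$ is the first index of a largest entry of $\mathbf q_i$. Round $i$ is *standing at time $t>i$* if its level is positive and no round strictly between $i$ and $t$ has a higher level.

**Lemma A.3.** *At any time $t<T$, at most $K-1$ rounds are standing.*

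*Proof.* Suppose round $i$, of level $d$, is standing at time $t$. Lemma A.2 with $s=i$ and $H=H_d$ gives

$$\lambda_{t,j(i)}>H_{d-1}/2>K.\tag{A.5}$$

If $i<i'$ are both standing at time $t$, then $i$ is also standing at time $i'$. Thus $\lambda_{i',j(i)}>K$, whereas $\lambda_{i',j(i')}\le K$ by Lemma A.1. Standing rounds therefore have distinct pivots. Lemma A.1 also gives an entry of $\boldsymbol\lambda_t$ that is at most $1$. By (A.5), its index is not one of these pivots. □

*Proof of Theorem 1.* Let $1\le N\le T$ be finite, and suppose rounds $0,\dots,N-2$ have level at most $D$. We claim that

$$N\le74K^3\kappa^2\,\Gamma(K,D).\tag{A.6}$$

For $t<N$, let $\mathbf n(t)=(n_D,\dots,n_1)$ count the standing rounds by level. Its entries sum to at most $K-1$, so it has at most $\Gamma(K,D)$ possible values. A round of level zero leaves it unchanged. A round of level $d\ge1$ increases $n_d$ by one, preserves the higher counts, and clears the lower counts. This strictly increases $\mathbf n$ in lexicographic order.

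The times with a given value of $\mathbf n$ thus form an interval, in which all rounds except possibly the last have level zero. By Lemma A.2, such an interval contains at most

$$1+K+3KH_0\kappa^2\le74K^3\kappa^2$$

times. This proves (A.6).

For (a), suppose $t<T$ and $\|\boldsymbol\lambda_t\|\le R_D$. By (A.3), $\|\mathbf q_i\|\le R_D\le H_D$ for all $i<t$. Apply (A.6) with $N=t+1$.

For (b), we may assume $T>0$, and hence $U>0$. Before normalizing, replace $L$ by $\max\{L,g/U\}$. This preserves (1) and $\kappa$. After normalizing we have $g\le U$, so $\|\mathbf q_i\|\le U/\|\mathbf u_i\|\le R_D$ for all $i<T$. Thus (A.6) holds for every finite $N\le T$. □

### A.3 Single-Output Lower Bound

We now use the notation of Section 4. Pivots and levels refer to the counter defined there.

The bonuses of any point of $Y_{j,d}$ satisfy

$$0\le\sum_{k\ne j}b_k\le15K\gamma_d\le\frac{Q^{1-d}}{16S_d}.\tag{A.7}$$

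Consequently, on $Y_{j,d}$,

$$0<x_0\le K/S_d=Kx_j,\qquad 0\le x_k\le1/S_d\quad(1\le k\le K).\tag{A.8}$$

Each $W_d$ is compact, so each $Y_{j,d}$ is compact. These sets shrink to the origin as $d\to\infty$. Hence $Y$ and $\mathcal X$ are compact.

On $\mathcal X$ we have $\mathbf u=\mathbf v$, so $F_{\boldsymbol\lambda}$ is linear there. Moreover, $x_0\le K\sum_{k\ge1}x_k$ holds on $Y$ and hence on $\mathcal X$. Assumption 1 therefore holds with $f^*=0$, $g=1$, and $L=K$. Finally, $U\le\sqrt K/S_1\le1/K$, so $\kappa=1$.

**Lemma A.4 (Counter length).** *For $t<\Gamma(K,D)$, all entries of $\ell(t)$ are at most $D$. For $t=\Gamma(K,D)-1$, we have $d_t=D+1$.*

*Proof.* For $e\ge1$, let $n_e$ count the entries equal to $e$. Order all nonnegative integer sequences $(n_e)$ with sum at most $K-1$ lexicographically, with higher indices more significant.

If the sum is below $K-1$, a move increases $n_1$ by one. Otherwise, let $e$ be least with $n_e>0$. The move then clears $n_e$ and increases $n_{e+1}$ by one. In both cases it produces the immediate successor in the order. The sequences supported on $\{1,\dots,D\}$ form an initial segment of length $\Gamma(K,D)$. In the last corresponding state, all entries other than the pivot equal $D$. □

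Say that $\boldsymbol\lambda\ge0$ *encodes* a state $\ell$ if

$$S_{\ell_k}/2\le\lambda_k\le2S_{\ell_k}\qquad\text{whenever }\ell_k>0,\tag{A.9}$$

and the entries $\lambda_k$ with $\ell_k=0$ have a common value $\theta$ satisfying

$$\Big|\theta-\sum_k\sigma_{\ell_k}\Big|\le\sum_{k:\,\ell_k>0}\frac{6K}{S_{\ell_k}}.\tag{A.10}$$

**Lemma A.5 (QP step).** *The CAP penalty of the archive $\{\bar x,z_0,\dots,z_{t-1}\}$ encodes $\ell(t)$.*

*Proof.* For $t=0$, the penalty is zero and the claim holds. Let $t\ge1$. Write $\ell=\ell(t)$, $A=\{j:\ell_j>0\}$, and $N_j=S_{\ell_j}$.

For $j\in A$, let $i(j)<t$ be the last move with pivot $j$. Its level is $\ell_j$, and no later move before time $t$ has a higher level. Put $\mathbf a^j=N_j\mathbf u(z_{i(j)})$. By (A.8), the row of $z_{i(j)}$ reads

$$\boldsymbol\lambda^\top\mathbf a^j\ge N_j+\beta_j,\qquad\text{where }0\le\beta_j\le K.\tag{A.11}$$

We construct a nonnegative combination of the $\mathbf a^j$ that makes these rows tight, and then check the other rows.

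*Shape of the rows.* We claim that

$$a^j_j=1,\qquad a^j_k=\frac{\sigma_{\ell_j}}{N_j}\ \ (k\notin A),\qquad a^j_k\le\frac1{\max\{N_j,N_k\}}\ \ (k\in A\setminus\{j\}).\tag{A.12}$$

If $z_{i(j)}$ uses option $e$ on $k$, then $e\ge\ell_j$, and entry $k$ has not changed since that move. Thus $\ell_k=e$ and $a^j_k=4N_j/S_{e+1}\le1/S_e$. If it uses the low option, then $a^j_k=\sigma_{\ell_j}/N_j$. In that case entry $k$ was zero just after the move, so now $\ell_k\le\ell_j$. These two cases prove (A.12).

*Tight rows.* For $j,k\in A$, set

$$E_{jk}=N_k(\mathbf a^j)^\top\mathbf a^k-N_j\mathbb 1\{j=k\}.$$

By (A.12), $0\le E_{jk}\le2+K/S_1\le3$. Consider the continuous map on $[0,2]^A$ whose $j$-th component is

$$\nu\mapsto1+\Big(\beta_j-\sum_{k\in A}E_{jk}\nu_k\Big)\Big/N_j.$$

This component lies within $6K/N_j\le1$ of $1$. Brouwer's theorem gives a fixed point $\nu\in[0,2]^A$ with $|\nu_j-1|\le6K/N_j$. Define

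$$\boldsymbol\lambda=\sum_{k\in A}\nu_kN_k\mathbf a^k.$$

The fixed-point equations say that every row in (A.11) is tight. For $j\in A$, (A.12) gives $N_j-6K\le\lambda_j\le N_j+8K$, which implies (A.9). For $j\notin A$, it gives $\lambda_j=\sum_{k\in A}\nu_k\sigma_{\ell_k}$, which implies (A.10).

*Other rows.* Let $i<t$ be a move not of the form $i(j)$. Its pivot entry was later reset, so the highest level $d$ among moves $i,\dots,t-1$ exceeds $d_i$. Let $i'$ be the first of these moves with level $d$, and put $k=j_{i'}$. Then $\ell_k(t)=d$. Also $\ell_k(i)<d$, since an entry of size at least $d$ would have survived until move $i'$, whose pivot entry is zero.

Thus $u_k(z_i)$ equals $1/S_{d_i}$, or $\sigma_{d_i}/S_{d_i}^2$, or $4/S_{e+1}$ for some $e<d$. Each of these is at least $4/S_d$. By (A.8) and (A.9),

$$\boldsymbol\lambda^\top\mathbf u(z_i)\ge2\ge f(z_i)+1.$$

The row of $\bar x$ is trivial. So $\boldsymbol\lambda$ is feasible for the QP and is a nonnegative combination of the normals of tight rows. By the KKT conditions, it is the minimizer. □

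**Lemma A.6 (Oracle step).** *If $\boldsymbol\lambda$ encodes $\ell(t)$, then $z_t$ is the unique maximizer of $F_{\boldsymbol\lambda}$ on $\mathcal X$. Moreover, $F_{\boldsymbol\lambda}<0$ on every $Y_{j',d'}$ with $d'<d_t$.*

*Proof.* Write $\ell=\ell(t)$, $j=j_t$, and $d=d_t$. Every positive entry of $\ell$ is at least $\max\{1,d-1\}$, so its scale is at least $Q^{d+1}$. The error in (A.10) is therefore at most $6K^2Q^{-d-1}\le Q^{1-d}/32$. Since

$$K-1-\sum_k\sigma_{\ell_k}=\sum_{k\ne j}Q^{-\ell_k}\in\big[Q^{1-d},\,(K-1)Q^{1-d}\big],$$

we obtain

$$\tfrac{31}{32}Q^{1-d}\le K-1-\theta\le KQ^{1-d}.\tag{A.13}$$

*Choice of pivot and level.* The maximum of $F_{\boldsymbol\lambda}$ on $Y_{j',d'}$ is

$$V(j',d')=\frac{r_{j',d'}-\lambda_{j'}}{S_{d'}}+\sum_{k\ne j'}\max_{(b,w)\in W_{d'}}(b-w\lambda_k).\tag{A.14}$$

The null option makes the sum nonnegative, and (A.7) bounds it above. Hence

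$$S_{d'}V(j',d')=K-1-\lambda_{j'}-\omega Q^{1-d'}\qquad\text{for some }\omega\in[7/16,\,9/16].$$

If $\ell_{j'}>0$, then $\lambda_{j'}>K$ and $V(j',d')<0$. If $\ell_{j'}=0$, then (A.13) gives three cases:

- For $d'<d$, we have $K-1-\theta\le Q^{1-d'}/16$, so $V(j',d')<0$.
- For $d'=d$, we have $V(j',d)>Q^{1-d}/(4S_d)$.
- For $d'>d$, we have $V(j',d')\le K/S_{d+1}<Q^{1-d}/(4S_d)$.

The points $0$ and $\bar x$ score $0$ and $-1$. So every maximizer on $Y$ has $d'=d$ and $\ell_{j'}=0$. For these $j'$, both $\lambda_{j'}=\theta$ and the sum in (A.14) are independent of $j'$, while $r_{j',d}$ strictly decreases in $j'$. Thus $j'=j$.

*Choice of options.* Fix $k\ne j$, and call $b-w\lambda_k$ the gain of an option.

If $\ell_k<d$, then $\lambda_k\le2S_{d-1}$. Since $S_d\ge Q^{d+1}S_{d-1}$, the low option gains at least $15\gamma_d-2S_{d-1}/S_d^2\ge13\gamma_d$. Every other option gains at most $12\gamma_d$.

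If $\ell_k=e\ge d$, then option $e$ gains at least $12\gamma_e-8\gamma_e=4\gamma_e$. Higher options and the null option gain at most $12\gamma_{e+1}<4\gamma_e$. An option $e'<e$ has $w\lambda_k\ge2$, and the low option has $w\lambda_k\ge1/(4S_d)>15\gamma_d$. These options have negative gain.

So $z_t$ is the unique maximizer on $Y$. By linearity, it is also the unique maximizer on $\operatorname{conv}Y$. □

*Proof of Theorem 2.* (a) Lemmas A.5 and A.6 show by induction that $y_t=z_t$ for all $t$. Every $z_t$ is infeasible, so $T=\infty$. For $t<\Gamma(K,D)$, Lemma A.4, (A.9), and (A.13) give

$$\|\boldsymbol\lambda_t\|\le2\sqrt K\,S_D\le KQ^{3\cdot2^D}\le LR_{D+3}.$$

The last step uses $(16K)^3\le(2K)^8$ for $K\ge2$.

(b) Delete all sets $Y_{j,d}$ with $d>D$ and all options $e>D$. Let $\mathcal X^{(D)}$ be the convex hull of the remaining points of $Y$. It still has $f^*=0$, $g=1$, $L=K$, and $\kappa=1$. By Lemma A.4, it contains $z_t$ for $t\le\Gamma(K,D)-2$, so these remain the unique outputs. In the next round, $d_t=D+1$, and Lemma A.6 makes the origin the unique maximizer. Thus $T=\Gamma(K,D)-1$. Each earlier output has violation norm at least $1/S_D\ge U/R_{D+3}$.

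For a small description, we use the standard disjunctive formulation (Balas, 1998). Take nonnegative variables $\bar\xi$, $\xi_{j,d}$, and $\xi_{j,d,k,o}$, where $k\ne j$ and $o=(b_o,w_o)$ ranges over the remaining options of $W_d$. Impose

$$\bar\xi+\sum_{j,d}\xi_{j,d}\le1,\qquad\sum_o\xi_{j,d,k,o}=\xi_{j,d}.$$

With $\mathbf e_0,\dots,\mathbf e_K$ the standard basis, the linear map

$$\xi\mapsto\bar\xi\,\bar x+\sum_{j,d}\xi_{j,d}\frac{r_{j,d}\mathbf e_0+\mathbf e_j}{S_d}+\sum_{j,d,k,o}\xi_{j,d,k,o}(b_o\mathbf e_0+w_o\mathbf e_k)$$

sends this polytope onto $\mathcal X^{(D)}$. Compose $f$ and $\mathbf v$ with this map, and start from the point with $\bar\xi=1$. CAP depends on candidates only through $(f,\mathbf v)$, so its penalties and stopping time are unchanged. There are $O(K^2D^2)$ variables and inequalities, and every coefficient has $O(\log S_{D+1})=O(2^D\log K)$ bits. □

*Proof of Corollary 1.* (a) For fixed $K$, we have $\Gamma(K,D)=\Theta(D^{K-1})$ and $\log_2\log_2R_D=D+O(1)$. Apply Theorem 1(a) with the least $D$ such that $R_D\ge M$, and Theorem 2(a) with the greatest $D$ such that $R_{D+3}\le M$.

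(b) The vertices of a rational polyhedron have encoding length polynomial in that of its defining inequalities (Schrijver, 1986, Chapter 10). The polyhedron in (3) does not depend on $\boldsymbol\lambda$. Hence every infeasible output has $\|\mathbf u_t\|\ge2^{-\operatorname{poly}(n)}$. Since $\mathcal X$ is a rational polytope, also $U\le2^{\operatorname{poly}(n)}$. Theorem 1(b) applies with $D=O(\log n)$, and $\Gamma(K,D)\le K^D\le n^D$.

For the lower bound, take $D=\lceil\log_2K\rceil$ in Theorem 2(b). Then $n=K^{O(1)}$, while $\Gamma(K,D)\ge(K/D)^D=K^{\Omega(\log K)}$. □

### A.4 Batch Oracles

*Proof of Theorem 3, upper bound.* Implicit constants depend only on $K$ and $\bar\kappa$. We consider only the rounds counted in the theorem. Their maximizers $y_i$ are infeasible by Lemma A.1.

After normalizing $L=1$, multiply $f$, $\mathbf v$, and $\varepsilon$ by a common factor so that $\sqrt K\,U=1$. This preserves the penalties. It gives $\|\mathbf u_i\|_1\le1$ and $\varepsilon\ge\delta:=1/(\sqrt K\bar\kappa)$.

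Put $\varphi_i=F_{\boldsymbol\lambda_i}(y_i)-f^*$, which lies in $[0,1]$ by (A.1). The row of $y_i$ together with (A.1), and the optimality of $y_k$, give respectively

$$(\boldsymbol\lambda_k-\boldsymbol\lambda_i)^\top\mathbf u_i\ge\delta\qquad(i<k),\tag{A.15}$$

$$\varphi_k-\varphi_i\ge(\boldsymbol\lambda_i-\boldsymbol\lambda_k)^\top\mathbf u_i\qquad(\text{all }i,k).\tag{A.16}$$

Every counted penalty has an entry at most $1$. At the cost of a factor $K$, we count only rounds with $\lambda_{i,1}\le1$. Let $n=\lceil\log_2(M+2)\rceil$ and $\eta=n^{-1/4}$. Define

$$w_{ij}=1+\lambda_{i,j}\in[1,2^n)\quad(j\ge2),\qquad\rho_i=\sum_{j\ge2}w_{ij}u_{i,j}.$$

By (A.1), $\rho_i\le2$.

*Rounds with $\rho_i<\eta$.* Let $r=\delta/(2\eta)$, which exceeds $n^{1/8}$ for large $n$. Divide the range of $\lambda_{i,1}$ into intervals of length $\delta/2$. Divide the range of each $w_{ij}$ into intervals with endpoint ratio $r$. If two such rounds $i<k$ shared a cell, then

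$$(\boldsymbol\lambda_k-\boldsymbol\lambda_i)^\top\mathbf u_i\le\delta/2+r\rho_i<\delta,$$

contradicting (A.15). There are therefore $O((n/\log n)^{K-1})$ such rounds.

*Rounds with $\rho_i\ge\eta$.* Give round $i$ the label $\mathbf h_i=(\lfloor\log_2w_{ij}\rfloor)_{j\ge2}\in\{0,\dots,n-1\}^{K-1}$. Each label occurs $O(1)$ times. To see this, split its region into $O(1)$ cells, using length $\delta/4$ for $\lambda_{i,1}$ and ratio $1+\delta/4$ for each $w_{ij}$. Two rounds in one cell would make the left side of (A.15) at most $\delta/4+\rho_i\delta/4<\delta$.

Next, group the rounds by the pair $(\lfloor4\lambda_{i,1}/\eta\rfloor,\lfloor4\varphi_i/\eta\rfloor)$. There are $O(\sqrt n)$ groups. Suppose rounds $i,k$ in one group had $\mathbf h_k\le\mathbf h_i-2\cdot\mathbf 1$. Then $w_{kj}\le w_{ij}/2$ for all $j\ge2$, and (A.16) would give

$$\varphi_k-\varphi_i\ge\rho_i/2-\eta/4\ge\eta/4.$$

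This is impossible within a group. So each group uses at most two labels on any line parallel to $\mathbf 1$. At most $(K-1)n^{K-2}$ such lines cover all labels. The number of these rounds is thus $O(n^{K-3/2})$, which is $O((n/\log n)^{K-1})$. □

*Proof of Theorem 3, lower bound.* For an integer $n\ge2$, put

$$N=n^{K-1},\qquad C=5Kn,\qquad Z_K=KNC^{2n},\qquad Z_j=1\quad(2\le j<K).$$

List the vectors $(s_2,\dots,s_K)\in\{1,\dots,n\}^{K-1}$ as $s(0),\dots,s(N-1)$ in increasing lexicographic order, with $s_K$ most significant. Define $\boldsymbol\mu_t\in\mathbb R^K$ by

$$\mu_{t,1}=0,\qquad\mu_{t,j}=C^{s_j(t)}\quad(2\le j<K),\qquad\mu_{t,K}=Z_KC^{s_K(t)}+t.$$

Identify each candidate with its pair $(f,\mathbf v)$. The finite search space consists of $(0,\mathbf 0)$, $\bar x=(-1,\mathbf 0)$, and two points for each $t<N$:

- $y_t$, with $f=\sum_{j\ge2}5(n+1-s_j(t))/C$, $v_1=1$, and $v_j=2/(Z_jC^{s_j(t)+1})$ for $j\ge2$;
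- $p_t$, with $f=-1/2$ and $\mathbf v=\boldsymbol\mu_t/(2\|\boldsymbol\mu_t\|^2)$.

Since $f(y_t)\le1$, condition (1) holds with $f^*=0$ and $L=1$. Also $U\le2$. Take $\varepsilon=1$, $X_0=\{\bar x,p_0\}$, $B_t=\{y_t,p_{t+1}\}$ for $t<N-1$, and $B_{N-1}=\{y_{N-1}\}$. Then $c_t=-1$ for $t\le N$. We show that these batches are valid oracle outputs.

*The penalty is $\boldsymbol\lambda_t=\boldsymbol\mu_t$.* The row of $p_i$ is $\boldsymbol\lambda^\top\boldsymbol\mu_i\ge\|\boldsymbol\mu_i\|^2$, so $\boldsymbol\mu_t$ is the shortest vector satisfying the row of $p_t$. It remains to check the earlier rows. For $i<t$, we have $\mu_{t,K}\ge\mu_{i,K}+1$, and hence

$$(\boldsymbol\mu_t-\boldsymbol\mu_i)^\top\boldsymbol\mu_i\ge Z_K-KC^{2n}\ge0.$$

Moreover, $s_j(t)>s_j(i)$ for some $j$, so $\boldsymbol\mu_t^\top\mathbf u(y_i)\ge2\ge f(y_i)+1$.

*The maximizer is $y_t$.* In $F_{\boldsymbol\mu_t}(y_i)$, a digit $e=s_j(i)$ contributes

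$$\frac{5(n+1-e)}C-\frac{2\mu_{t,j}}{Z_jC^{e+1}}.$$

Write $s=s_j(t)$, so that $C^s\le\mu_{t,j}/Z_j\le2C^s$. For $e=s$, the contribution is at least $(5(n+1-s)-4)/C>0$. For $e>s$, it is at most $(5(n+1-s)-5)/C$. For $e<s$, it is negative. Thus $y_t$ has positive score and beats every other $y_i$. All remaining points score at most zero.

The run therefore has $n^{K-1}$ $\varepsilon$-unsuccessful rounds with $\|\boldsymbol\lambda_t\|\le2KZ_KC^n$. For fixed $K$, the logarithm of this bound is $O(n\log n)$. Taking $n$ to be a sufficiently small constant multiple of $\log M/\log\log M$, rounded down, completes the proof. □

### A.5 Remarks on the Results

**Separation on one instance.** Take $n=2$ in the batch construction and let $K$ grow. All nonzero violation norms lie between $2^{-O(K)}$ and $2$, and $\kappa\le2$. By Theorem 1(b), single-output CAP solves this instance in $K^{O(\log K)}$ rounds. With the batches above, CAP makes no feasible improvement for $2^{K-1}$ rounds.

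**Error bounds.** The feasible set of the counter instance is the segment from $\bar x$ to $0$. Every $x\in\mathcal X$ lies within $\ell_1$-distance $(K+1)\|\mathbf u(x)\|_1$ of this segment, and $f$ is linear. So the Lipschitz and global error-bound conditions of Anonymous (2026, Theorem B.1) hold. They do not imply direction coverage or convergence.

**Violation normalization.** CAP-Evolve divides $\mathbf u(x)$ by $\max\{1,a(x)^\beta\}$, where $a(x)$ counts the violated constraints and $\beta\ge0$. Every $z_t$ violates all $K$ constraints, so this normalization multiplies the QP solutions of the counter instance by $K^\beta$. The resulting score is at most the original score everywhere, with equality at $z_t$. The exact oracle therefore returns the same infinite sequence of infeasible points.
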